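# Learning Belief Networks from Faulty Tests: The Exact Tolerance of Mutual Information

Claude

*Autonomous unpublished manuscript*

## Abstract

The algorithm of Cheng, Bell and Liu learns a belief network from conditional mutual information tests on pairs of nodes, and its guarantee assumes that every test is reliable. We determine how far such an assumption can be weakened for discrete DAG-faithful distributions. In our model, faulty tests return arbitrary fixed values and the other tests are exact.

For $N\ge 11$ nodes, the structure can always be learned despite $k$ faults if and only if $2k<N(N-1)/2$. In this range, each value can be repaired from $O(k+1)$ tests. If tests fail independently with probability $p$, worst-case learning has a sharp threshold at $p=\frac12-(1+o(1))\sqrt{\ln 2/(4N)}$. The algorithm attaining this threshold reads all tests, and the lower bound uses dense networks with large domains. For fixed $p<1/2$, a logarithmic overhead suffices. In contrast, a single fault can defeat every algorithm that reads exact $\chi^2$ values.

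The repair works by finding violations of the chain rule. It therefore does not remove the sampling error of estimates computed from one common table of data.

## 1 Introduction

Many algorithms recover the structure of a Bayesian belief network through conditional independence (CI) tests. Most reduce each test to a yes/no answer. The algorithm of [Cheng *et al.*, 1997] keeps the value of the conditional mutual information instead, and its authors present this as an advantage over methods based on $\chi^2$ tests. They use the values to shorten the search for separating sets. Their correctness proof assumes that all the tests are reliable.

For yes/no tests, this assumption cannot be weakened in the worst case. [Harviainen *et al.*, 2026] show that one wrong answer can make the structure unidentifiable, even for a network of degree three. It is natural to ask whether mutual information values do better and, if so, whether any numerical measure of dependence would do as well.

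We answer both questions. Table 1 concerns the worst case over discrete DAG-faithful distributions on $N\ge11$ nodes. Faulty answers are chosen by an adversary, all other answers are exact, and repeating a test returns the same answer.

| Answer to a test | Largest number of faults tolerated | Independent faults with probability $p$ |
|---|---|---|
| Yes/no | 0 [Harviainen *et al.*, 2026] | error probability at least $p/2$ |
| Value of $\chi^2$ | 0 | error probability at least $p/2$ |
| Mutual information | $\lceil N(N-1)/4\rceil-1$ | sharp threshold at $\frac12-(1+o(1))\sqrt{\frac{\ln2}{4N}}$ |

Table 1. Tolerance of three kinds of test.

The reason for the difference is that the chain rule makes the mutual information values an error-correcting code. This code can be decoded locally, so a repair procedure can be placed in front of any existing algorithm. For example, the algorithm of Cheng *et al.* keeps whatever guarantee it has with exact tests, at the following cost.

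- With $k<N(N-1)/4$ faults, it needs $O((k+1)N^4)$ tests. On a network of ALARM's size, 37 nodes, this allows 332 faults.
- With any fixed fault probability below $1/2$ and large $N$, it needs $O(N^4\log N)$ tests and succeeds with high probability.

Section 2 describes the model and the code. Section 3 gives the repair procedures, their correctness and their cost. Section 4 constructs networks on which the tolerances cannot be improved. Section 5 discusses earlier work and the limits of the model.

## 2 A Coding Theory Based Approach

Let $V$ be a set of $N$ attributes with finite domains. We write $Ca$ for $C\cup\{a\}$. A *test* $(a,b|C)$ consists of an unordered pair of nodes and a condition-set $C\subseteq V\setminus ab$. Its true value, in bits, is

$$I(a,b|C)=H(Ca)+H(Cb)-H(Cab)-H(C).\tag{1}$$

Put $D=N(N-1)/2$. There are $L=D\,2^{N-2}$ tests. The vector of their true values is the *profile* of the distribution.

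We call $C,Ca,Cb,Cab$ the *corners* of the test. Tests are thus the two-dimensional faces of the cube of subsets of $V$. A set $S$ is a corner of exactly $D$ tests, one for each pair, and we denote this family by $F_S$.

An algorithm reads entries of a fixed table $y$, which agrees with the profile outside a set $E$ of *faulty* tests. We study two models. In the first, $|E|\le k$. In the second, each test lies in $E$ independently with probability $p$. In both, an adversary who knows the distribution, the algorithm and $E$ chooses the entries on $E$, and may choose correct ones. To *learn* a DAG-faithful distribution is to output a DAG that is Markov equivalent to its network.

We use two standard facts.

**(F1)** Conditional independence and d-separation are both semi-graphoids, and a semi-graphoid is determined by its statements about pairs of single nodes [Studený, 2005]. Hence a distribution is faithful to $G$ exactly when its tests of value zero are those d-separated in $G$.

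**(F2)** Suppose each attribute is a tuple with one component from each of several independent *layers*. Then entropies and profiles add over the layers. If every layer is Markov to $G$, so is the whole distribution.

A *codeword* is a vector $x\in\mathbb R^L$ obtained from (1) by replacing $H$ with an arbitrary function $h:2^V\to\mathbb R$. The codewords form a linear space that contains every profile. They satisfy the chain rule

$$x(a,b|C)+x(a,j|Cb)=x(a,j|C)+x(a,b|Cj).\tag{2}$$

We write $\mathrm{dist}(x,y)$ for the number of tests on which $x$ and $y$ differ.

Two tests are *neighbors* if they are faces of a common three-dimensional subcube. The four tests in (2) are mutual neighbors, and each test has $5(N-2)$ neighbors. A *step* is a move to a neighbor.

Permutations of $V$ and *reflections* $S\mapsto S\triangle K$ are symmetries of the cube. If $h$ gives the codeword $x$, then $S\mapsto h(S\triangle K)$ gives a codeword whose value at $(a,b|C)$ is

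$$(-1)^{|K\cap ab|}\,x\big(a,b\,|\,(C\triangle K)\setminus ab\big).$$

So the symmetries preserve the code up to fixed signs. They preserve neighbors and act transitively on tests.

## 3 The Repair Algorithm

Throughout this section, $N\ge11$.

### 3.1 The Algorithm

We first express one entry of a codeword in $D$ different ways. It suffices to treat $(a,b|\emptyset)$, since reflection by $C$ transfers the formulas to $(a,b|C)$.

Identify the other $n=N-2$ nodes with the integers modulo $n$. For $R\subseteq\mathbb Z_n$, define

$$
\begin{aligned}
f(R)&=x(a,b|R),\\
\alpha(R,j)&=x(a,j|R)-x(a,j|Rb),\\
\beta(R,j)&=x(b,j|R)-x(b,j|Ra),\\
\sigma(i,j)&=x(i,j|\emptyset)-x(i,j|a)-x(i,j|b)+x(i,j|ab).
\end{aligned}
$$

By (2), $\alpha(R,j)=\beta(R,j)=f(R)-f(Rj)$. Also $\sigma(i,j)=f(\emptyset)-f(i)-f(j)+f(ij)$, because both sides equal $-\sum_{U\subseteq abij}(-1)^{|U|}h(U)$.

For each $i$, we therefore have the following $n+1$ expressions for $f(i)$:

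- $f(i)$ itself;
- $\alpha(i,u)+\alpha(iu,v)+f(iuv)$, where $u=i+g$, $v=u+1$ and $1\le g\le n-3$;
- $\beta(i,u)+\alpha(iu,v)+f(iuv)$, where $u=i+g$, $v=u+2$ and $g\in\{2,3,4\}$.

The *repair formulas* for $f(\emptyset)$ are

$$f(\emptyset),\qquad \alpha(\emptyset,i)+[f(i)],\qquad \beta(\emptyset,i)+[f(i)],\qquad \sigma(i,j)+[f(i)]+[f(j)]-f(ij),$$

taken over all nodes $i$ and unordered pairs $\{i,j\}$ in $\mathbb Z_n$. The symbol $[f(i)]$ occurs $2+(n-1)$ times, and each occurrence is replaced by a different expression for $f(i)$. The number of formulas is $1+2n+\binom n2=D$.

**Procedure repair_A (test $t$, fault bound $k$)**

1. Choose $2k+1$ of the repair formulas for $t$.
2. Evaluate them on $y$ and return the median.

The second procedure handles a constant fraction of faults. Its parameter $\nu$ will depend only on that fraction.

**Procedure repair_B (test $(a,b|C)$, dimension $\nu$, count $m$)**

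1. Choose $m$ disjoint blocks $W\subseteq V\setminus ab$, each with $\nu-2$ nodes.
2. For each block, read all tests of the $\nu$-dimensional subcube $\{U:U\triangle C\subseteq Wab\}$.
3. In each subcube, find a codeword of the $\nu$-node code nearest to the entries read. Record its value at $(a,b|C)$.
4. Return the most frequent recorded value.

The last procedure attains the threshold. Fix a topological order for each DAG $G$. The *checklist* of $G$ has one test $(u,v|C)$ for each node $v$ and each predecessor $u$ that is not a parent of $v$. Here $C$ consists of the parents of $v$ and all nodes before $u$.

The checklist has at most $D$ tests. By the chain rule, they all vanish exactly when every node is independent of its other predecessors given its parents. This is equivalent to the distribution being Markov to $G$ [Pearl, 1988].

**Procedure learn_by_margin (margin $M>0$)**

1. Read all of $y$. Let $d_0$ be its least distance to a codeword.
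2. *Accept* a test $t$ if every codeword $x$ with $x(t)\ne0$ has $\mathrm{dist}(x,y)\ge d_0+M$.
3. Among the DAGs whose checklists are entirely accepted, return one with the fewest arcs.

### 3.2 Correctness

**Lemma 1** *The $D$ repair formulas for a test $t=(a,b|C)$ use pairwise disjoint sets of tests. Each is a signed sum of at most 15 tests. These lie within three steps of $t$ and have condition-sets of size at most $|C|+3$.*

Proof: Take $C=\emptyset$. The longest formula has $4+5+5+1=15$ terms.

We claim that the $n^2$ triples $\{i,u,v\}$ are distinct. Read cyclically from $i$, the gaps of a triple are $(g,1,n-g-1)$ for the first kind and $(g,2,n-g-2)$ for the second. Since $n\ge9$, exactly the triples of the first kind have a gap equal to 1. In either kind, the gap from $u$ to $v$ is the unique smallest gap, except in the patterns $(1,1,n-2)$ and $(2,2,n-4)$. In those two patterns, the gap from $v$ to $i$ is the unique largest one. So the triple determines its kind and the nodes $i,u,v$.

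It follows that no term $f(R)$, $\alpha(R,j)$, $\beta(R,j)$ or $\sigma(i,j)$ is used twice. Different terms involve different tests, which proves disjointness.

The test in $f(R)$ is within $|R|\le3$ steps of $t$. The tests in $\alpha(R,j)$ and $\beta(R,j)$ are neighbors of $(a,b|R)$, and here $|R|\le2$. Each test in $\sigma(i,j)$ is a neighbor of $(a,i|\emptyset)$ or $(a,i|b)$, so it is within two steps of $t$.

Every condition-set has at most three nodes. Reflection by $C$ adds at most $|C|$. Q.E.D.

**Proposition 1** *If there are at most $k$ faults and $2k<D$, procedure* **repair_A** *returns the true value, for every distribution. If the non-faulty entries are only accurate to within $\tau$, the result is accurate to within $15\tau$.*

Proof: By Lemma 1, at least $k+1$ of the $2k+1$ formulas contain no fault. The median lies between the least and the greatest of their values. Q.E.D.

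For random faults we must understand the supports of codewords. A *cluster* is a nonempty support of a codeword that is connected under the neighbor relation.

**Lemma 2** *If a codeword is restricted to one connected component of its support and set to zero elsewhere, the result is a codeword. Every cluster $Z$ has at least $D$ members within three steps of each $t\in Z$.*

Proof: We first show that any vector $x$ satisfying (2) is a codeword. Put $h(S)=0$ for $|S|\le1$, and define inductively

$$h(S)=h(S\setminus a)+h(S\setminus b)-h(S\setminus ab)-x(a,b|S\setminus ab)$$

for a pair $a,b\in S$. For $S=Cabj$, subtract the expression for the pair $\{a,j\}$ from that for $\{a,b\}$. By induction the difference is

$$x(a,b|C)-x(a,j|C)-x(a,b|Cj)+x(a,j|Cb),$$

which is zero. Any two pairs in $S$ are linked through overlapping pairs. So the choice of pair is immaterial, and $h$ gives $x$.

The nonzero entries in an instance of (2) all lie in one component of the support. Restriction to a component therefore preserves (2), which proves the first claim.

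If $x(t)\ne0$, each repair formula for $t$ has a nonzero term. The second claim now follows from Lemma 1. Q.E.D.

The next lemma is the main estimate. It shows that the logarithm of the number of clusters grows only by $O(\log N)$ for every $D$ members.

**Lemma 3** *At most $N^{246w/D}$ clusters of size $w$ contain a given test $t$.*

Proof: We may assume $w\ge D$. Put $u=w/D$ and $q=5N$. At most $q^r$ tests lie within $r$ steps of a given test. We describe a cluster $Z$ by three small sets.

*Location.* Choose a maximal set $T\subseteq Z$ that contains $t$ and whose members are at least seven steps apart. The balls of radius three around its members are disjoint, so Lemma 2 gives $|T|\le u$. Let $Y$ consist of all tests within six steps of $T$. Then $Z\subseteq Y$ and $|Y|\le uq^6$.

Since $Z$ is connected, $T$ is connected by jumps of at most 13 steps. A traversal of a spanning tree, starting at $t$, lists $T$ in at most $2u$ jumps. Padding with stationary jumps shows that there are at most $q^{26u}$ possibilities for $T$.

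*A determining set.* For each $S$ with $|S|\ge2$, choose one test $(a,b|S\setminus ab)$ with $a,b\in S$. Call the resulting set $B$. A codeword vanishing on $B$ is zero. Indeed, subtracting an affine function makes $h$ vanish on sets of size at most one without changing the codeword, and induction on $|S|$ then gives $h=0$.

Every image $B'$ of $B$ under a symmetry has the same property. For a uniformly random symmetry,

$$\mathbb E|B'\cap Z|=w|B|/L\le4u.$$

By Markov's inequality and averaging, some fixed $B'$ satisfies $|B'\cap Z|\le8u$ for at least half of the clusters being counted. We count only those.

*Description.* Put $A_1=B'\cap Z$. Let $\mathcal W$ be the space of codewords vanishing outside $Y$ and on $B'\setminus A_1$. Its members are determined by their values on $A_1$, so $\dim\mathcal W\le8u$.

The codewords supported within $Z$ form the subspace of $\mathcal W$ defined by the equations $x(s)=0$ for $s\in Y\setminus Z$. At most $8u$ of these equations suffice. Let $A_2\subseteq Y$ index them. Then $T,A_1,A_2$ determine this subspace, and $Z$ is the union of the supports of its members.

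The number of subsets of $Y$ of size at most $8u$ is at most

$$q^{48u}(1+q^{-6})^{|Y|}\le q^{48u}e^u.$$

The number of clusters is therefore at most $2q^{122u}e^{2u}\le q^{123u}\le N^{246u}$. Q.E.D.

Consequently, if $0<\theta\le1$ and $\theta^2D\ge246\ln N$, summing over the clusters that contain $t$ gives

$$\sum_{Z\ni t}e^{-2\theta^2|Z|}\le\sum_{w\ge D}e^{-\theta^2w}\le2\theta^{-2}e^{-\theta^2D}.\tag{3}$$

Define the *excess* of a set of tests by $\mathrm{ex}(Z)=|Z\cap E|-|Z\setminus E|$. If $p\le\frac12-\gamma$ and $|Z|=w$, Hoeffding's inequality gives, for $s\ge0$,

$$\Pr\big[\mathrm{ex}(Z)\ge-2\gamma w+s\big]\le e^{-s^2/(2w)}.\tag{4}$$

**Lemma 4** *Let $x^*$ be the true profile and $x$ a codeword with $x(t)\ne x^*(t)$. There are a cluster $Z\ni t$ and a codeword $x'$ with $x'(t)=x^*(t)$ such that*

$$\mathrm{dist}(x,y)-\mathrm{dist}(x',y)\ge-\mathrm{ex}(Z).$$

Proof: Let $Z$ be the component of the support of $x-x^*$ that contains $t$. Let $x'$ equal $x^*$ on $Z$ and $x$ elsewhere. By Lemma 2, $Z$ is a cluster and $x'$ is a codeword. Each test in $Z\setminus E$ contributes 1 to the difference, and each test in $Z\cap E$ contributes at least $-1$. Q.E.D.

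**Proposition 2** *For every $\gamma\in(0,\frac12]$ there is a constant $\nu$ with the following property. If $p\le\frac12-\gamma$ and $m(\nu-2)\le N-2$, procedure* **repair_B** *returns the true value with probability at least $1-e^{-10\nu m}$, for every distribution.*

Proof: Put $\theta=\gamma/2$ and $D_\nu=\binom\nu2$. Choose $\nu\ge11$ so large that $\gamma D_\nu\ge2$, that $\theta^2D_\nu\ge246\ln\nu$, and that

$$\lambda:=2\theta^{-2}e^{-\theta^2D_\nu}\le e^{-20\nu}/4.$$

The restriction of the profile to a subcube is a codeword of the $\nu$-node code, so the preceding lemmas apply there.

Suppose a block records a wrong value for the target $t$. Since its codeword was nearest, Lemma 4 gives a cluster $Z\ni t$ of that subcube with $\mathrm{ex}(Z)\ge0$. Hence $\mathrm{ex}(Z\setminus t)\ge-1$. Call a block *bad* if it has a cluster $Z\ni t$ satisfying this last inequality. Different subcubes share only the test $t$, so blocks are bad independently.

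For $|Z|=w$, apply (4) to $Z\setminus t$ with $s=2\gamma(w-1)-1\ge\gamma w$. The resulting probability is at most $e^{-2\theta^2w}$. By (3), a block is bad with probability at most $\lambda$. At least half of the blocks are bad with probability at most $2^m\lambda^{m/2}\le e^{-10\nu m}$. Q.E.D.

From now on, put $\gamma_N=\sqrt{\ln2/(4N)}$.

**Proposition 3** *Fix $\eta>0$ and suppose $p\le\frac12-(1+\eta)\gamma_N$. With $M=(2+\eta)\gamma_ND$, procedure* **learn_by_margin** *learns any DAG-faithful distribution with probability $1-e^{-\Omega(N)}$, uniformly over the distribution and the adversary.*

Proof: Put $\gamma=(1+\eta)\gamma_N$, $\gamma'=(1+\eta/2)\gamma_N$ and $\theta=\gamma-\gamma'$. Then $M=2\gamma'D$ and $\theta^2D=\Theta(N)$. For large $N$, inequality (3) applies and its right side is $e^{-\Omega(N)}$. Let $G^*$ be the true network.

*The checklist of $G^*$ is accepted.* Let $t$ be on it, so that $x^*(t)=0$. If every cluster containing $t$ has excess at most $-M$, Lemma 4 shows that $t$ is accepted. For a cluster of size $w\ge D$ we have $2\gamma w-M\ge2\theta w$. By (4), its excess exceeds $-M$ with probability at most $e^{-2\theta^2w}$. Summing by (3), and then over at most $D$ tests, gives a failure probability of $e^{-\Omega(N)}$.

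*No test of nonzero value is accepted.* Suppose $x^*(t)\ne0$ and $t$ is accepted. A nearest codeword $x$ must have $x(t)=0$. The codeword $x'$ of Lemma 4 has $x'(t)\ne0$, so $\mathrm{dist}(x',y)\ge\mathrm{dist}(x,y)+M$. Thus some cluster containing $t$ has excess at least $M$.

For a cluster of size $w$, apply (4) with $s=2\gamma w+M=2\theta w+2\gamma'(w+D)$. Since $(w+D)^2\ge4wD$,

$$\frac{s^2}{2w}\ge2\theta^2w+8\gamma'^2D=2\theta^2w+(1+\eta/2)^2(N-1)\ln2.$$

Sum by (3), and then over all $L\le N^22^N$ tests. The failure probability is again $e^{-\Omega(N)}$.

*The output is correct.* When both events hold, $G^*$ is eligible in step 3, and the distribution is Markov to the output $G$. By faithfulness, every d-separation of $G$ holds in $G^*$. So the skeleton of $G$ contains that of $G^*$, and minimality makes them equal.

For an unshielded triple, take a set that d-separates its ends in $G$, and hence also in $G^*$. In either graph, the middle node is a collider exactly when it lies outside this set. The graphs thus have the same skeleton and v-structures, so they are Markov equivalent [Verma and Pearl, 1990]. Q.E.D.

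### 3.3 Complexity Analysis

Consider any algorithm that uses at most $Q$ distinct exact tests.

With at most $k<D/2$ faults, **repair_A** reproduces its run using at most $15(2k+1)Q$ tests. Condition-sets grow by at most three nodes. Applied to an algorithm that is correct under faithfulness alone, such as that of [Spirtes *et al.*, 1991], this learns every DAG-faithful distribution.

Now fix $p<1/2$, and let $2^{-N}\le\delta\le1/2$. Use **repair_B** with $m=\lceil\ln(Q/\delta)/(10\nu)\rceil$. Since $Q\le L\le4^N$, there are enough blocks whenever $N\ge2\nu$. A union bound over the tests of the fault-free run shows that this run is reproduced with probability at least $1-\delta$. The cost is $O_p(Q\log(Q/\delta))$ tests, and condition-sets grow by at most $\nu$ nodes.

A nearest codeword in a subcube can be found by trying every set of agreeing positions and solving a linear system. This takes a number of exact arithmetic operations that depends only on $p$, although our constant is very large.

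The factor $k+1$ cannot be avoided by deterministic algorithms in general, as the case of a known node ordering shows.

**Proposition 4** *Suppose the node ordering is known, there are at most $k$ faults, and $2k<D$. Then $15(2k+1)D$ tests suffice to learn every DAG-faithful distribution. Every deterministic algorithm needs at least $(k+1)D$ tests in the worst case.*

Proof: For $a$ before $b$, the arc $a\to b$ is present exactly when $a$ and $b$ are dependent given the other predecessors of $b$. Repair these $D$ tests.

For the lower bound, run the algorithm on independent attributes, so that every answer is zero. Suppose it reads at most $k$ tests of some pair. Let that pair share a fair bit, and leave all other attributes independent. This changes only the tests of that pair. If the ones that were read are faulty and return zero, the run is unchanged and its output is wrong. Q.E.D.

## 4 Results on Hard Networks

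We now show that the tolerances of Section 3 are best possible, even for randomized algorithms that read every test. Let $V=\{1,\dots,N\}$ with $N\ge4$.

**Proposition 5** *If $2k\ge D$, no algorithm learns every DAG-faithful distribution with probability greater than $1/2$ despite $k$ faults. This holds even when the node ordering is known, the degree is at most three, and each attribute has at most four values.*

Proof: We use the graphs of [Harviainen *et al.*, 2026]. Let $G_0$ consist of $1\to3\leftarrow2$ and $3\to4\to\dots\to N$. Let $G_1$ also contain $1\to2$.

In both graphs, a nonadjacent pair $i<j$ with $j\ge4$ is d-separated exactly when the condition-set contains a node $z$ with $\max(i+1,3)\le z<j$. The only other d-separated test is $t_0=(1,2|\emptyset)$, and it is d-separated only in $G_0$.

Take a binary distribution faithful to $G_0$, which exists by [Meek, 1995], and add one independent layer containing a fair bit $r$. In $P_0$, nodes $2,\dots,N$ hold $r$. In $P_1$, all nodes hold $r$.

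By (F2), $P_0$ is Markov to $G_0$ and $P_1$ is Markov to $G_1$. Both retain all the dependencies of the first layer, and $P_1$ also has a positive value at $t_0$. By (F1), they are faithful to their respective graphs.

Their entropies differ only on the set $\{1\}$, where they differ by one bit. Their profiles therefore differ exactly on the $D$ tests of $F_{\{1\}}$. Split these tests into two parts of size at most $k$. The table that follows $P_0$ on one part and $P_1$ everywhere else is within $k$ faults of both profiles. Q.E.D.

Propositions 1 and 5 show that, for $N\ge11$, the largest number of faults that can be tolerated is exactly $\lceil D/2\rceil-1$.

**Proposition 6** *Fix $0<\eta<1$ and suppose $p\ge\frac12-(1-\eta)\gamma_N$. For every algorithm there are a DAG-faithful distribution, with $2^{O(N^2)}$ values per attribute, and an adversary against which it succeeds with probability at most $\frac12+o(1)$.*

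Proof: The adversary can ignore faults at random, so we may assume $p=\frac12-\gamma$ with $\gamma=(1-\eta)\gamma_N$.

*The distributions.* Take a prime $\ell$ between $2^N$ and $2^{N+1}$. For each $j=1,\dots,N-1$, choose vectors $v_1,\dots,v_N\in\mathbb F_\ell^j$ such that any $j$ of them are independent. In layer $j$, node $i$ holds $\langle v_i,\xi\rangle$, where $\xi$ is uniform in $\mathbb F_\ell^j$.

A set $U$ has entropy $\min(|U|,j)\log_2\ell$ in this layer. The layer therefore contributes $\log_2\ell$ to each test with $|C|=j-1$, and zero to every other test. For each pair other than $\{1,2\}$, add a further layer in which that pair shares a fair bit. The resulting distribution $P^*$ has no test of value zero, so it is faithful to a complete DAG.

For a set $S$ containing 1 but not 2, define $P^S$ by changing layer $j=|S|$. Give the members of $S$ the first $j-1$ unit vectors and their sum, which is the zero vector if $j=1$. Choose each remaining vector outside the spans of all sets of at most $j-1$ earlier vectors. This is possible because fewer than $\ell$ proper subspaces cannot cover $\mathbb F_\ell^j$. The same greedy choice supplies the original vectors.

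By induction, $S$ is the only dependent set of size at most $j$. Every larger set contains an independent set of size $j$. Thus $H(S)$ falls by $\log_2\ell$, and no other entropy changes.

The profiles of $P^S$ and $P^*$ therefore differ exactly on $F_S$, and the only zero of $P^S$ is $(1,2|S\setminus1)$. Order the nodes with $S\setminus1$ first, then 1, then 2, then the rest. Take all forward arcs except $1\to2$. The only d-separated test of this DAG is $(1,2|S\setminus1)$, so $P^S$ is faithful to it by (F1).

Greedily choose a family $\mathcal S$ of at least $2^{N-2}/N^2$ such sets, any two differing in at least three nodes. The families $F_S$ for $S\in\mathcal S$ are disjoint.

*The adversaries.* Put $m=\lfloor pD-N^{5/4}\rfloor$. Let $\mu_S$ be the law of the table that follows $P^*$ on a uniformly random $m$-subset of $F_S$, and follows $P^S$ elsewhere. Let $\mu$ be the average of $\mu_S$ over $\mathcal S$.

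Suppose the truth is $P^S$. By Chebyshev's inequality, $F_S$ contains at least $m$ faults with probability $1-o(1)$. The adversary then picks $m$ of them uniformly and answers as $P^*$ on these. Conditional on this event, the table has law $\mu_S$.

Suppose instead that the truth is $P^*$. Put $r=(D-m)/D$, so that $r-p=(2+o(1))\gamma$. By the standard lower bound for binomial probabilities [Cover and Thomas, 2006], a given $F_S$ contains at least $D-m$ faults with probability at least

$$\frac{e^{-D\,\mathrm{KL}(r\|p)}}{D+1}=e^{-(8+o(1))\gamma^2D}=2^{-((1-\eta)^2+o(1))N},$$

where the divergence is measured in nats. These events are independent, and there are $2^{(1-o(1))N}$ of them. So at least one occurs with probability $1-o(1)$.

The adversary chooses uniformly a set $S$ for which the event occurs, and then $D-m$ of the faults in $F_S$. It answers as $P^S$ on these tests and truthfully elsewhere. By symmetry, conditional on such an $S$ existing, the table has law $\mu$.

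Let $\omega$ be the probability that the algorithm outputs a complete DAG when the table has law $\mu$. Its success probability on $P^*$ is at most $\omega+o(1)$. Its average success probability on the $P^S$ is at most $1-\omega+o(1)$. Q.E.D.

Our last example shows that a numerical measure of dependence need not provide any tolerance. Define

$$\Phi(a,b|C)=\mathbb E\left[\frac{P(X_a,X_b,X_C)\,P(X_C)}{P(X_a,X_C)\,P(X_b,X_C)}\right].\tag{5}$$

Then $\Phi-1$ is the population value of Pearson's conditional $\chi^2$ statistic per record. It vanishes exactly under conditional independence.

Values of $\Phi$ multiply over independent layers. If all the marginals of a layer are uniform on their supports, the ratio in (5) is constant and $\Phi=2^I$.

**Proposition 7** *There are two DAG-faithful distributions, with different skeletons and a common node ordering, whose $\chi^2$ values differ on exactly one test. Hence no algorithm using $\chi^2$ values or yes/no answers can always tolerate one fault. Under independent faults, its worst-case error probability is at least $p/2$.*

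Proof: Start with $P_0$ and $P_1$ from Proposition 5. Their values of $\Phi$ differ by a factor of two on each test of $F_{\{1\}}$, and agree elsewhere. We cancel these differences one at a time, except at $t_0$.

Fix $s=(i,j|R)\in F_{\{1\}}\setminus\{t_0\}$ and put $U=Rij$. Then $\{i,j\}\ne\{1,2\}$, and $U$ contains node 1 and a node outside $\{1,2\}$.

Define two distributions $M_0$ and $M_1$. In both, all nodes outside $U$ hold one uniform element $r\in\mathbb Z_4$. The nodes of $U$ hold uniform elements of $\mathbb Z_4$, subject to their sum being $0$ in $M_0$ and $r$ in $M_1$. Write $H_g$ and $I_g$ for entropy and mutual information under $M_g$.

All marginals of $M_0$ and $M_1$ are uniform on their supports. The two marginals on any set not containing $U$ coincide, and both have entropy $2|U|$ on any proper superset of $U$. So the entropies differ only at $U$. In particular:

- $I_0(s)=2$ and $I_1(s)=0$;
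- $I_0=I_1$ on every other test of the pair $\{i,j\}$;
- $I_0(t_0)=I_1(t_0)=0$, since $\{1,2\}$ contains node 1 but not all of $U$.

Now draw $g\in\{0,1\}$ with probabilities $\pi_0=1/12$ and $\pi_1=11/12$, and then draw from $M_g$. In layer $A_s$, both $i$ and $j$ also hold $g$. In layer $B_s$, only $i$ holds $g$, while $i$ and $j$ share an additional independent fair bit.

Ignore this additional bit for the moment. The probability of the observed value on a set $W$ is $\pi_g2^{-H_g(W)}$ if $W$ contains a holder of $g$. Otherwise $i\notin W$, the two marginals coincide, and the probability is $2^{-H_g(W)}$.

The factors $\pi_g$ cancel in the ratio in (5) unless both tested nodes hold $g$. In that case one factor $1/\pi_g$ remains. Restoring the additional bit gives Table 2.

| Test | $\Phi$ in layer $A_s$ | $\Phi$ in layer $B_s$ |
|---|---|---|
| of a pair other than $\{i,j\}$ | $\sum_g\pi_g2^{I_g}$ | $\sum_g\pi_g2^{I_g}$ |
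| of the pair $\{i,j\}$, other than $s$ | $2\cdot2^{I_0}$ | $2\cdot2^{I_0}$ |
| $s$ | $4+1=5$ | $2(4\pi_0+\pi_1)=5/2$ |

Table 2. Two layers whose $\chi^2$ values differ on one test.

Both layers have $\Phi(t_0)=1$. For each $s$, add $A_s$ to the distribution with the smaller value at $s$, and add $B_s$ to the other. Finally, add to both distributions a shared bit for each pair other than $\{1,2\}$.

The resulting distributions agree in $\Phi$ everywhere except at $t_0$. In the first, $t_0$ is the only test of value zero, because the tests $(1,2|C)$ with $C\ne\emptyset$ were already positive in $P_0$. The second has no test of value zero. By (F1), the second is faithful to the complete DAG in the order $1,\dots,N$, and the first is faithful to that DAG without $1\to2$.

One fault at $t_0$ turns the table of the second distribution into that of the first. Let $\omega$ be the probability that an algorithm is correct on the fault-free table of the first. Under independent faults, the adversary can force error probabilities of at least $1-\omega$ on the first distribution and $p\omega$ on the second. The larger of these is at least $p/(1+p)\ge p/2$. The same argument applies to yes/no answers. Q.E.D.

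## 5 Discussion

The closest earlier work is [Harviainen *et al.*, 2026], which studies a yes/no oracle with a bounded number of errors. It shows that some networks tolerate exponentially many errors while others tolerate none. Proposition 5 uses its pair of graphs, and the distributions placed on them are our addition. For mutual information values, the guarantees of Section 3 hold for every network.

Conflicts among yes/no answers have been resolved by logical reasoning and by optimization [Bromberg and Margaritis, 2009; Hyttinen *et al.*, 2014]. The number of fault-free yes/no tests is studied in [Mokhtarian *et al.*, 2021; Franquesa Monés *et al.*, 2026].

[Faller and Janzing, 2026] view redundant CI tests as an error-correcting code. They argue that redundancy which holds for every distribution is of little use on a single data set, because the empirical distribution obeys the same laws. Their observation marks a limit of our results as well. Plug-in estimates from one complete table form a codeword, so repair leaves them unchanged. Our model concerns faults that affect tests separately, such as corrupted retrievals or failed runs of an estimator. Except for the stability statement in Proposition 1, we also require the remaining answers to be exact.

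Several of our tools come from elsewhere.

- The linear relations (2), and the fact that they generate all others, belong to the theory of imsets [Studený, 2005; Kashimura *et al.*, 2011].
- Voting over disjoint formulas is majority-logic decoding [Massey, 1963], and acceptance with a margin follows [Forney, 1968].
- Union bounds over connected error patterns are standard for topological codes [Dennis *et al.*, 2002]. The determining set in Lemma 3 plays the role of a spanning tree in the cut counting of [Karger, 2000].
- Hiding one dependent set in a uniform matroid is a classical oracle construction [Jensen and Korte, 1982].
- Selecting the sparsest Markov DAG follows [Raskutti and Uhler, 2018].

The $O(N^4)$ guarantee of [Cheng *et al.*, 1997] also assumes *normal DAG-faithfulness*, a later version of which is highly restrictive [Chickering and Meek, 2003]. Our repair procedures neither need that assumption nor remove it. Our lower bounds concern all DAG-faithful distributions, the class covered by the exhaustive and ordered variants that Cheng *et al.* describe. We do not claim them for the normal subclass, or for tests between sets of nodes. It remains open whether the threshold of Propositions 3 and 6 has the same constant for binary attributes.
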